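\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\strong}{\mathcal{F}_{\gamma,\alpha}}
\newcommand{\weak}{\tilde{\mathcal{F}}_{\gamma,\alpha}}
\newcommand{\opt}{S^{\ast}}
\newcommand{\gr}{S^{\mathrm{G}}}

\title{The Greedy Algorithm Has Nearly Optimal Query Complexity\\
on $\gamma$-$\alpha$-Augmentable Functions with $\alpha>\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disser and Weckbecker unified several analyses of the greedy algorithm for
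selecting $k$ out of $n$ elements by introducing $\gamma$-$\alpha$-augmentable
functions. The greedy algorithm uses up to $nk$ value queries in $k$ rounds,
whereas for submodular functions $O(n)$ queries suffice, and so do $O(\log n)$
rounds. We show that these improvements do not extend to the unified class.
Fix $\alpha>\gamma$ and any constant approximation ratio, and let
$C\log^2 n\le k\le n/(C\log n)$ for a large constant $C$. Then every randomized
algorithm that attains this ratio on monotone $\gamma$-$\alpha$-augmentable
functions needs $\Omega(nk/\log^7 n)$ queries, and it needs
$\Omega(k/\log^2 n)$ rounds if it makes polynomially many queries. This holds
when augmentability is required at all sets and arbitrary sets may be queried,
and it covers $\alpha$-augmentable functions for every $\alpha>1$. For
$k=\lfloor\sqrt n\rfloor$, the best ratio attainable with nearly linearly many
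queries is $k^{\Theta(1)}$. For the weak variant of the class, we determine the
query complexity to be $\Theta(nk)$, for all $\alpha\ge\gamma$, all constant
ratios that the greedy algorithm attains, and all large $k\le n^{1-\delta}$
with fixed $\delta>0$.
\end{abstract}

\section{Introduction}

This paper is about the cost of approximately solving the problem
\[
\max\{f(X)\mid X\subseteq U,\ |X|\le k\},
\]
where $U$ has $n$ elements and $f\colon2^U\to\R_{\ge0}$ is monotone and given
by a value oracle. We let $\opt$ denote an optimum solution of cardinality $k$,
and we write $f(y\mid X):=f(X\cup\{y\})-f(X)$ and $[k]:=\{1,\dots,k\}$.

The \emph{greedy algorithm} starts from $\gr_0=\emptyset$ and obtains $\gr_i$
by adding an element $y$ that maximizes $f(y\mid\gr_{i-1})$. For submodular
objectives, its approximation ratio is $\frac{\e}{\e-1}$~\cite{NWF}. It makes up
to $nk$ queries, in $k$ rounds that have to be executed one after the other.
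For submodular objectives, neither cost is necessary. With an arbitrarily small
constant loss in the ratio, $O(n)$ queries suffice~\cite{BFS,Kuhnle,LFKK,MBKVK},
and so do $O(\log n)$ rounds~\cite{BRS}. The greedy guarantee extends far beyond
submodularity, and we ask whether these savings extend with it.

Formally, an algorithm knows $U$ and $k$, may use randomness and unlimited
computation, and may query the exact value of any subset of $U$, feasible or
not. A \emph{round} is a batch of queries that depend only on the answers from
earlier rounds. Queries and rounds are counted in the worst case. An algorithm
is a \emph{$\rho$-approximation} on a class of functions if, for every $f$ in
the class, it returns a set $S$ with $|S|\le k$ and
$\E[f(S)]\ge f(\opt)/\rho$. We require that $S$ is one of the queried sets,
which costs at most one more query and one more round.

Disser and Weckbecker~\cite{DW} proposed the following common framework for
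analyses of the greedy algorithm. Here $\bar k$ is the first index for which no
single element increases the value of $\gr_{\bar k}$.

\begin{defn}[\cite{DW}]\label{def:aug}
Let $\gamma\in(0,1]$ and $\alpha\ge\gamma$. A function $f$ is
\emph{$\gamma$-$\alpha$-augmentable} if all $X,Y\subseteq U$ with
$Y\nsubseteq X$ satisfy
\begin{equation}\label{eq:aug}
|Y|\cdot\max_{y\in Y}f(y\mid X)\ \ge\ \gamma f(X\cup Y)-\alpha f(X).
\end{equation}
It is \emph{weakly} $\gamma$-$\alpha$-augmentable if this is only required for
$X\in\{\gr_0,\dots,\gr_{\bar k}\}$.
\end{defn}

We denote the corresponding classes of monotone functions by $\strong$ and
$\weak$, so that $\strong\subseteq\weak$. The greedy algorithm has ratio exactly
$\frac{\alpha}{\gamma}\cdot\frac{\e^\alpha}{\e^\alpha-1}$ on $\weak$
\cite[Theorem~1.6]{DW}. The class $\mathcal F_{1,\alpha}$ consists of the
\emph{$\alpha$-augmentable} functions of Bernstein et al.~\cite{BDGH}, which
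include the objective of weighted matching for $\alpha=2$. For suitable
parameters, the weak class also contains the weighted rank functions of
independence systems of bounded rank quotient, as well as the functions for
which the following parameter is bounded away from zero.

\begin{defn}[\cite{DK,DW}]
The \emph{weak submodularity ratio} of $f$ is the largest $\gamma\le1$ such that
$\sum_{y\in Y}f(y\mid X)\ge\gamma\,(f(X\cup Y)-f(X))$ for all
$X\in\{\gr_0,\dots,\gr_{\bar k}\}$ and $Y\subseteq U\setminus X$.
\end{defn}

There is reason to expect fast algorithms on these classes. For weighted rank
functions, the greedy algorithm can be run with $O(n)$ queries by sorting the
elements and scanning them once. If the submodularity ratio is bounded at all
sets, then sampling reduces the number of queries to $O(n)$~\cite{KEDNG}. We
will see that the same is true for the multi-commodity flow objectives
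of~\cite{DW}.

\paragraph{Our results.}
We show that, nevertheless, the greedy algorithm is essentially the fastest way
to obtain any constant ratio. We begin with the weak class, for which we
determine the query complexity up to a constant factor.

\begin{thm}\label{thm:weak}
For every $\rho\ge1$ and $\delta\in(0,1)$, there are $c_1,k_0>0$ such that the
following holds for $k_0\le k\le n^{1-\delta}$. Every $\rho$-approximation on
the monotone functions of weak submodularity ratio~$1$ makes at least $c_1nk$
queries. In particular, this bound holds on $\weak$ for all $\gamma\in(0,1]$
and $\alpha\ge\gamma$.
\end{thm}

The proof is short, because the weak definitions promise nothing to an
algorithm that leaves the greedy path. One might therefore blame the dependence
of these definitions on the greedy solutions, a feature that is criticized
in~\cite{DW} as well. Our main result is that almost the same bound holds
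when~\eqref{eq:aug} is imposed at every set, provided that $\alpha>\gamma$.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let
$\gamma\in(0,1]$, $\alpha>\gamma$, $\rho\ge1$ and $P\ge n$. Set
$\varepsilon:=\min\{1,\frac\alpha\gamma-1\}$,
$r:=\lceil14\rho/\varepsilon\rceil$ and $\ell:=\lceil\ln P\rceil$, and assume
that
\begin{equation}\label{eq:range}
128\,r^5\ell^2\ \le\ k\ \le\ \frac{n}{120\,r^5\ell}.
\end{equation}
Then every $\rho$-approximation on $\strong$ with at most $P$ queries uses at
least
\[
c_0\cdot\frac{nk}{r^{15}\ell^{7}}\ \text{ queries}
\qquad\text{and}\qquad
\frac{k}{128\,r^5\ell^2}\ \text{ rounds}.
\]
\end{thm}

Choosing $P$ polynomial in $n$, with $P\ge n^2$, we obtain that both costs of
the greedy algorithm are optimal up to polylogarithmic factors.

\begin{cor}\label{cor:const}
Fix $\gamma\in(0,1]$, $\alpha>\gamma$, $\rho\ge1$ and $p\ge2$. There is a
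constant $C$ such that, for $C\log^2n\le k\le n/(C\log n)$, every
$\rho$-approximation on $\strong$ makes $\Omega(nk/\log^7n)$ queries. If it
makes at most $n^p$ queries, it uses $\Omega(k/\log^2n)$ rounds.
\end{cor}

This includes the $\alpha$-augmentable functions for every fixed $\alpha>1$,
however close to $1$. At the upper end of the range of $k$, the bound is
$\Omega(n^2/\log^8n)$ queries.

A polynomial dependence on $\rho$ in Theorem~\ref{thm:main} cannot be avoided
(cf.~Proposition~\ref{prop:groups}). Combining the two bounds shows what can be
achieved within the budget that suffices for submodular functions.

\begin{cor}\label{cor:linear}
Fix $\gamma\in(0,1]$, $\alpha>\gamma$ and $p>0$, and let
$k=\lfloor\sqrt n\rfloor$. The best approximation ratio on $\strong$ that is
attainable with $n\log^pn$ queries is at least $k^{1/15-o(1)}$ and at most
$O(k^{1/2})$.
\end{cor}

Finally, we locate the source of the difficulty. If the maximum
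in~\eqref{eq:aug} is replaced by the average over $Y$, then the known sampling
argument comes arbitrarily close to the greedy guarantee with $O(n)$ queries
(cf.~Proposition~\ref{prop:average}). The greedy analysis does not distinguish
between the two definitions, but their query complexities differ by a factor of
almost $k$.

\paragraph{Related Work.}
For submodular objectives, Nemhauser and Wolsey~\cite{NW} showed that
polynomially many queries cannot improve on the ratio $\frac{\e}{\e-1}$.
Harshaw et al.~\cite{HFWK} extended this to functions of bounded submodularity
ratio. These results concern ratios that the greedy algorithm does not attain,
while ours concern ratios that it does attain.

Badanidiyuru and Vondr\'ak~\cite{BV} accelerated the greedy algorithm by using
decreasing thresholds. Mirzasoleiman et al.~\cite{MBKVK} and Buchbinder et
al.~\cite{BFS} reached a linear number of queries by sampling, and
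Kuhnle~\cite{Kuhnle} and Li et al.~\cite{LFKK} did so deterministically. Khanna
et al.~\cite{KEDNG} carried the sampling approach over to bounded submodularity
ratios.

Since submodular functions belong to every class $\strong$, lower bounds for
them apply in our setting, and they are the closest earlier results. Improving
on~\cite{Kuhnle,LFKK}, Peng and Rubinstein~\cite{PR} showed that every constant
ratio requires $\tilde\Omega(n)$ queries for $k=o(n)$. Jiang et
al.~\cite{JCZYC} proved a bound of $\Omega(n^{4/3})$ for
$k=\lfloor n^{2/3}\rfloor$, which applies to deterministic algorithms that
attain the ratio $\frac{\e}{\e-1}$ exactly. Regarding rounds, Balkanski and
Singer~\cite{BS} proved a nearly logarithmic lower bound for constant ratios,
and Li, Liu, and Vondr\'ak~\cite{LLV} proved polynomial lower bounds for ratios
that are polynomially close to $\frac{\e}{\e-1}$. We are not aware of an earlier
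superlinear query bound for randomized algorithms and arbitrary constant ratios
on any of the classes above.

Our proofs use several established ideas. Hiding a random optimum in a function
that is constant on large sets goes back to~\cite{NW}, and layers that have to
be uncovered in order appear in~\cite{BS,LLV}. Lemma~\ref{lem:mask} rests on the
Gumbel-max identity, familiar from discrete choice theory~\cite{McFadden}. The
simulation in Lemma~\ref{lem:level} is in the style of lower bounds for generic
group algorithms~\cite{Shoup}.

\section{Weak Submodularity Ratio and Hidden Sequences}\label{sec:weak}

The goal of this section is Theorem~\ref{thm:weak}. Both of our lower bounds
force the algorithm through many stages, each of which is likely to be
expensive. The following observation adds up their costs without any
independence assumption.

\begin{lem}\label{lem:stages}
Let $L,T\in\N$, and let $1=\tau_0\le\tau_1\le\dots\le\tau_L$ be random variables
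with values in $\N\cup\{\infty\}$. Call $j\in[L]$ \emph{fast} if $\tau_j$ is
finite and $\tau_j<\tau_{j-1}+T$. If every $j$ is fast with probability at most
$p$, then $\Pr[\tau_L\le LT/2]\le2p$.
\end{lem}

\begin{proof}
If $\tau_L\le LT/2$, then at least $L/2$ indices are fast. The expected number
of fast indices is at most $pL$, so the claim follows from Markov's inequality.
\end{proof}

Let $r:=\lceil7\rho\rceil$, $d:=\lceil2/\delta\rceil$ and
$\kappa:=\frac1{4k}$. We choose a uniformly random sequence $b_1,\dots,b_k$ of
distinct elements of $U$ and set $X_j:=\{b_1,\dots,b_j\}$, with
$X_0=\emptyset$. For $X\subseteq U$, let $\nu(X)$ be the largest multiple
$j\le k$ of $d$ with $X_j\subseteq X$. With $\theta(x):=x-\kappa x^2$, we define
\[
h(X):=\min\Bigl\{|X|,\ \nu(X)+d+\frac{|X|}r,\ k\Bigr\},\qquad
f(X):=\begin{cases}
\theta(h(X)),&\text{if }X\in\{X_0,\dots,X_{k-1}\},\\
\theta(h(X))-\kappa,&\text{otherwise.}
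\end{cases}
\]

\begin{lem}\label{lem:weakclass}
The function $f$ is monotone, has weak submodularity ratio $1$ under every
tie-breaking rule, and satisfies $f(\emptyset)=0$ and $f(\opt)\ge k/2$.
\end{lem}

\begin{proof}
For $0\le j<k$, let
$\Delta_j:=\theta(j+1)-\theta(j)=1-\kappa(2j+1)\ge\frac12\ge2\kappa$. Since
$\nu(X_j)+d\ge j+1$, we have $h(X_j)=j$ and $h(X_j\cup\{y\})=j+1$ for all
$y\notin X_j$. Hence $f(y\mid X_j)\ge\Delta_j-\kappa>0$. At all other sets, the
gains of $f$ are at least those of the monotone function $\theta\circ h$. Thus
$f$ is monotone.

For $j\le k-2$, the element $b_{j+1}$ is the only one with gain $\Delta_j$ at
$X_j$. Therefore $\gr_j=X_j$ for all $j<k$. Any choice in the last step gives
the value $\theta(k)-\kappa\ge k/2$, which is the maximum of $f$. So
$\bar k=k$, and the inequality defining the ratio is trivial at $\gr_k$.

Now let $j<k$ and $Y\subseteq U\setminus X_j$. We may assume $|Y|\ge2$. Every
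increment of $\theta(\min\{\cdot,k\})$ after $\Delta_j$ is at most
$\Delta_j-2\kappa$, and thus
\[
f(X_j\cup Y)-f(X_j)\le\Delta_j+(|Y|-1)(\Delta_j-2\kappa)
\le|Y|(\Delta_j-\kappa)\le\sum_{y\in Y}f(y\mid X_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $L:=\lfloor k/(rd)\rfloor$ and $T:=\lfloor n/(3r)\rfloor$. We choose $k_0$
so large that $L,T\ge1$, $k\le n/2$ and $(2r)^d\le n$. All sets of size at least
$rk$ have the known value $\theta(k)-\kappa$, so we may assume that they are
not queried. For $j\in[L]$, let $\tau_j$ be the index of the first query that
contains $X_{jd}$.

Fix $j$, the random bits of the algorithm, and $b_1,\dots,b_{(j-1)d}$. Call a
set \emph{exceptional} if it contains $X_{jd}$ or equals $X_i$ for some
$(j-1)d<i<jd$. The fixed data determine the value of every set under the
assumption that it is not exceptional. Answering with these values produces a
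fixed sequence of queries, which the algorithm follows up to and including its
first exceptional query. No query before $\tau_{j-1}$ is exceptional, so
$\tau_{j-1}$ is fixed as well. A fixed set of size less than $rk$ is exceptional
with probability at most
\[
\Bigl(\frac{rk}{n-k}\Bigr)^d+\frac1{n-k}\le\frac{(2r)^d}{n^2}+\frac2n\le\frac3n .
\]
Hence $j$ is fast with probability at most $3T/n\le1/r$.

Suppose that the algorithm makes at most $LT/2$ queries. By
Lemma~\ref{lem:stages}, its output $S$ contains $X_{Ld}$ with probability at
most $2/r$. Otherwise, $f(S)\le h(S)\le Ld+k/r\le2k/r\le\frac4rf(\opt)$. The
expected value is thus at most $\frac6rf(\opt)<f(\opt)/\rho$, so the algorithm
fails for some sequence $b_1,\dots,b_k$. This proves the bound, because
$LT/2=\Omega(nk)$. Finally, weak submodularity ratio $1$ gives
$|Y|\max_{y\in Y}f(y\mid X)\ge f(X\cup Y)-f(X)\ge\gamma f(X\cup Y)-\alpha f(X)$
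at all greedy sets $X$, and so $f\in\weak$.
\end{proof}

\section{$\gamma$-$\alpha$-Augmentability at All Sets}\label{sec:strong}

We turn to Theorem~\ref{thm:main}. The function of Section~\ref{sec:weak} has
two features that are incompatible with~\eqref{eq:aug} when $r$ is large.
First, removing $b_1$ and $b_2$ from $X_k$ destroys most of its value, and
neither element alone restores it. We avoid this by dividing the optimum into
small blocks and using a soft minimum of the numbers of elements taken from
each block.

Second, many sets of low value have no element of large gain at all. This is
harder to avoid. Under~\eqref{eq:aug}, \emph{every} set of low value, including
a random set of size $k$, has an element of the optimum with large gain. An
algorithm can thus hope to test $k$ elements at once, by checking whether a
random set has an unusually high value. We prevent this with noise. At every
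set of low value some hidden block has a large gain, but the distribution of the
value of a set barely changes when a few hidden elements are put into it.

In Sections~\ref{sec:function} and~\ref{sec:queries} and in the next lemma, we
use the notation and assumptions of Theorem~\ref{thm:main}, together with
\begin{align*}
\sigma&:=r^2\ell, & N&:=\lfloor k/\sigma\rfloor, & K&:=N\sigma, & M&:=rK,\\
q&:=4\ell, & s&:=8r^2q, & L&:=\lfloor N/(4rs)\rfloor, & \eta&:=r^{-2},\\
\lambda&:=\lceil\ln(r\ell)\rceil, & A&:=100\ell\lambda, & R&:=A/\eta.
\end{align*}
The optimum will consist of $N$ blocks of size $\sigma$, some of which form $L$
levels of $s$ blocks each. Note that $r\ge14$ and $\lambda\le r\ell$.
By~\eqref{eq:range}, we have $k/2\le K\le k\le n/2$, as well as
\begin{equation}\label{eq:params}
L=\Bigl\lfloor\frac k{128r^5\ell^2}\Bigr\rfloor\ge1
\qquad\text{and}\qquad
\frac{\e s\sigma}q\cdot\frac{2M}n=\frac{16\e\,r^5\ell K}{n}
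\le\frac{16\e}{120}<\frac1\e .
\end{equation}

The following lemma provides the noise. It gives a random set function that can
always be increased by almost $2$ and never decreases by much, although all its
values have nearly the same distribution.

\begin{lem}\label{lem:mask}
There are a random function $a\colon\{I\subseteq[s]\mid|I|<q\}\to[0,A-2]$ and a
distribution $\mathcal D$ on $\R$ with the following properties, the first two
of which hold for every outcome.
\begin{enumerate}
\item[(i)] If $|I|\le q-2$, then $a(I\cup\{i\})\ge a(I)-\eta$ for all
$i\in[s]\setminus I$.
\item[(ii)] If $|I|\le q-2$, then $a(I\cup\{i\})\ge a(I)+2-\eta$ for some
$i\in[s]\setminus I$.
\item[(iii)] For every $I$, the distribution of $a(I)$ has total variation
distance at most $\beta:=2\e^{-40\ell\lambda}$ from $\mathcal D$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $J$ range over the subsets of $[s]$ of size $q$, and let the $\xi_J$ be
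independent standard Gumbel variables, i.e., $\Pr[\xi_J\le x]=\exp(-\e^{-x})$.
Define
\[
Z(I):=\sum_J\e^{2|J\cap I|}\qquad\text{and}\qquad
\zeta(I):=\max_J\bigl(\xi_J+2|J\cap I|\bigr)-\ln Z(I).
\]
Every $\zeta(I)$ is again a standard Gumbel variable, since
\[
\Pr[\zeta(I)\le x]=\prod_J\exp\bigl(-\e^{-x}\e^{2|J\cap I|}/Z(I)\bigr)
=\exp(-\e^{-x}).
\]

Let $|I|\le q-2$ and $i\notin I$. If $J$ is drawn with probability
$\e^{2|J\cap I|}/Z(I)$, then all indices outside $I$ are equally likely to lie
in $J$, and so $\Pr[i\in J]\le q/(s-q)\le\eta/7$. Therefore
\[
\frac{Z(I\cup\{i\})}{Z(I)}=1+(\e^2-1)\Pr[i\in J]\le\e^\eta .
\]
Adding $i$ to $I$ does not decrease the maximum in the definition of $\zeta$.
It increases the maximum by $2$ if $i$ lies in a maximizing set $J$, and such an
$i\notin I$ exists because $|J|>|I|$. Hence $\zeta$ satisfies (i) and (ii).

It remains to restrict the range. When passing from $\emptyset$ to $I$, both the
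maximum and $\ln Z$ grow by an amount in $[0,2q]$. Thus
$|\zeta(I)-\zeta(\emptyset)|\le2q$. Let $H:=40\ell\lambda$. If
$|\zeta(\emptyset)|\le H$, we set $a(I):=H+2q+\zeta(I)$ for all $I$. Otherwise,
we set $a(I):=2|I|$. In both cases, (i) and (ii) hold and
$0\le a(I)\le2H+4q\le A-2$. The second case has probability at most
$\e^{-H}+\exp(-\e^H)\le\beta$. This gives (iii), with $\mathcal D$ being the
standard Gumbel distribution shifted by $H+2q$.
\end{proof}

\subsection{A Masked Function}\label{sec:function}

We choose a uniformly random sequence of $N$ disjoint \emph{blocks} in $U$, each
of size $\sigma$. The first $Ls$ of them are named $B_{j,i}$, for $j\in[L]$ and
$i\in[s]$, and the others are called \emph{free}. \emph{Level} $j$ consists of
the blocks $B_{j,1},\dots,B_{j,s}$ and the following data:
\begin{itemize}
\item a uniformly random vector $w_j(u)\in\{-1,1\}^q$ for every $u\in U$,
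\item a copy $a_{j,x}$ of the random function of Lemma~\ref{lem:mask} for every
$x\in\Z^q$.
\end{itemize}
All of these data are independent of each other and of the blocks.

For $X\subseteq U$, let $w_j(X):=\sum_{u\in X}w_j(u)$ and
$I_j(X):=\{i\in[s]\mid X\cap B_{j,i}\ne\emptyset\}$. We say that $X$
\emph{completes} level $j$ if $|I_j(X)|\ge q$. If it does not, we define
\[
g_j(X):=\max_{x\in\Z^q}\bigl(a_{j,x}(I_j(X))-\eta\,\|x-w_j(X)\|\bigr),
\]
where $\|\cdot\|$ is the maximum norm. The term for $x=w_j(X)$ is non-negative,
and all terms with $\|x-w_j(X)\|>R$ are negative. So the maximum is attained
within distance $R$ of $w_j(X)$, and $g_j(X)\in[0,A-2]$. We join the levels into
a chain by setting
\[
c(X):=\begin{cases}
(j-1)A+g_j(X),&\text{if $j$ is the first level that $X$ does not complete,}\\
LA+2\cdot(\text{number of blocks that meet }X),&\text{if $X$ completes all levels.}
\end{cases}
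\]

The function $c$ has small values, but it always points to a new block.

\begin{lem}\label{lem:chain}
For all $X\subseteq U$ and $y\in U$, we have $0\le c(X)\le K/r$ and
$c(y\mid X)\ge-2\eta$. If $X$ is disjoint from some block, then there is a block
$B$ that is disjoint from $X$ and satisfies $c(y\mid X)\ge2-2\eta$ for all
$y\in B$.
\end{lem}

\begin{proof}
We have $LA\le NA/(4rs)\le N\lambda/r^3\le N\ell$, and so
$c(X)\le N(\ell+2)\le Nr\ell=K/r$. The other claims are clear if $X$ completes
all levels. Otherwise, let $j$ be the first level that $X$ does not complete,
let $I:=I_j(X)$, let $x$ attain the maximum in $g_j(X)$, and let $y\notin X$.

If $X\cup\{y\}$ completes level $j$, then $c(X\cup\{y\})\ge jA\ge c(X)+2$. If it
does not, we use the same point $x$ and $\|w_j(y)\|=1$ to obtain
\begin{equation}\label{eq:samex}
c(y\mid X)\ge a_{j,x}\bigl(I_j(X\cup\{y\})\bigr)-a_{j,x}(I)-\eta .
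\end{equation}
By Lemma~\ref{lem:mask}~(i), this is at least $-2\eta$.

If $|I|=q-1$, we can take $B=B_{j,i}$ for any $i\notin I$, since adding any of
its elements completes the level. If $|I|\le q-2$, we take $B=B_{j,i}$ for the
index $i$ that Lemma~\ref{lem:mask}~(ii) provides for $a_{j,x}$, and
apply~\eqref{eq:samex}.
\end{proof}

Most of the value of the optimum comes from a second function. With $B$ ranging
over all $N$ blocks, let
\[
\mu(X):=-r\ln\Bigl(\frac1N\sum_B\e^{-|X\cap B|/r}\Bigr)
\qquad\text{and}\qquad m(X):=N\max\{0,\mu(X)-1\}.
\]
Both functions are monotone, and $\mu\le\sigma$ implies $m\le K$. Moreover,
\begin{equation}\label{eq:softmin}
\min_B|X\cap B|\le\mu(X)\le\min_B|X\cap B|+r\ln N .
\end{equation}
Finally, we set $V:=4K/(\varepsilon r)$ and define
\[
\psi(X):=\frac{|X|}r+c(X)+m(X),\qquad
F(X):=\begin{cases}0,&\text{if }X=\emptyset,\\
V+\min\{\psi(X),K\},&\text{otherwise.}\end{cases}
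\]

\begin{prop}\label{prop:class}
For every outcome of the random choices, $F\in\strong$, and the optimum value
of $F$ for cardinality $k$ is $V+K$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:chain}, adding a new element increases $\psi$ by at least
$\frac1r-2\eta>0$, so $F$ is monotone. The union $O$ of all blocks has $K\le k$
elements, and $\psi(O)\ge2N+N(\sigma-1)\ge K$. Hence the optimum value is $V+K$.

Let $X$ and $Y\ne\emptyset$ be disjoint. Choose $y^*\in Y$ that maximizes
$G:=\psi(y^*\mid X)$, and let $G':=G-\frac1r+2\eta$. By Lemma~\ref{lem:chain},
we have $G'\ge m(y\mid X)\ge0$ for all $y\in Y$. We first show that
\begin{equation}\label{eq:m}
m(X\cup Y)-m(X)\le|Y|\,G'+K/r .
\end{equation}
The numbers $p_B:=\frac1N\e^{(\mu(X)-|X\cap B|)/r}$ sum to $1$. Let $p(y):=p_B$
if $y$ lies in the block $B$, and $p(y):=0$ if $y$ lies in no block. By Jensen's
inequality,
\begin{equation}\label{eq:jensen}
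\mu(X\cup Y)-\mu(X)=-r\ln\sum_Bp_B\,\e^{-|Y\cap B|/r}\le\sum_{y\in Y}p(y),
\end{equation}
and, for every $y\in Y$,
\begin{equation}\label{eq:single}
\mu(y\mid X)=-r\ln\bigl(1-p(y)(1-\e^{-1/r})\bigr)\ge r(1-\e^{-1/r})\,p(y)
\ge\Bigl(1-\frac1{2r}\Bigr)p(y).
\end{equation}

First, suppose that $\mu(X)\ge1$. Then~\eqref{eq:jensen} and~\eqref{eq:single}
give
\[
|Y|\,G'\ge\sum_{y\in Y}m(y\mid X)
\ge\Bigl(1-\frac1{2r}\Bigr)\bigl(m(X\cup Y)-m(X)\bigr),
\]
which implies~\eqref{eq:m} because $m\le K$.

Now suppose that $\mu(X)<1$. By~\eqref{eq:softmin}, the set $X$ is disjoint from
some block. Let $B$ be the block given by Lemma~\ref{lem:chain}. If
$Y\cap B=\emptyset$, then~\eqref{eq:softmin} yields
$m(X\cup Y)\le Nr\ln N\le Nr\ell=K/r$. If $Y\cap B\neq\emptyset$, then $G'\ge2$.
Since $p(y)\le\e^{1/r}/N\le2/N$ for all $y$, inequality~\eqref{eq:jensen} yields
$m(X\cup Y)-m(X)\le2|Y|\le|Y|\,G'$. This proves~\eqref{eq:m}.

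If $|Y|\le M$, then~\eqref{eq:m}, $0\le c\le K/r$ and $\eta M=K/r$ imply
\[
\psi(X\cup Y)-\psi(X)\le\frac{|Y|}r+|Y|\,G'+\frac{2K}r
=|Y|\,G+2\eta|Y|+\frac{2K}r\le|Y|\,G+\frac{4K}r .
\]
If $|Y|>M$, then $|Y|\,G\ge M(\frac1r-2\eta)=K-2K/r$. In both cases, the function
$\varphi:=\min\{\psi,K\}$ satisfies
$\varphi(X\cup Y)-\varphi(X)\le|Y|\,G+\varepsilon V$. Now either
$\varphi(y^*\mid X)=G$, or $\varphi(X\cup\{y^*\})=K=\varphi(X\cup Y)$. Either
way,
\begin{equation}\label{eq:phi}
\varphi(X\cup Y)-\varphi(X)\le|Y|\,\varphi(y^*\mid X)+\varepsilon V .
\end{equation}

We deduce that
\begin{equation}\label{eq:final}
F(X\cup Y)-(1+\varepsilon)F(X)\le|Y|\,F(y^*\mid X).
\end{equation}
For $X\ne\emptyset$, this follows from~\eqref{eq:phi} and $F(X)\ge V$. For
$X=\emptyset$ and $|Y|=1$, it is trivial. For $X=\emptyset$ and $|Y|\ge2$,
inequality~\eqref{eq:phi} gives
$F(Y)\le2V+|Y|\,\varphi(\{y^*\})\le|Y|\,F(\{y^*\})$.

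The right-hand side of~\eqref{eq:final} is non-negative, $\gamma\le1$, and
$\gamma(1+\varepsilon)\le\alpha$. So multiplying by $\gamma$
yields~\eqref{eq:aug} for disjoint sets. For arbitrary $Y\nsubseteq X$, we apply
this to $Y\setminus X$ and use $|Y\setminus X|\le|Y|$.
\end{proof}

\subsection{Queries and Rounds}\label{sec:queries}

Call a set \emph{small} if it has at most $M$ elements. Feasible sets are small.
Every set that is not small has value $V+K$, so we may assume that algorithms
only query small sets. We first bound what a single guess can achieve.

\begin{lem}\label{lem:guess}
Let $Q$ be a fixed small set.
\begin{enumerate}
\item[(i)] Conditioned on levels $1,\dots,j-1$, the set $Q$ completes level $j$
with probability at most $P^{-4}$.
\item[(ii)] Conditioned on all $L$ levels, $m(Q)>0$ holds with probability at
most $P^{-4}$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases, the remaining blocks can be generated by drawing their elements
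without replacement from a set of size at least $n/2$. Any $u$ specified draws
all lie in $Q$ with probability at most $(2M/n)^u$. By~\eqref{eq:params}, the
probability in (i) is therefore at most
\[
\binom{s\sigma}q\Bigl(\frac{2M}n\Bigr)^q
\le\Bigl(\frac{\e s\sigma}q\cdot\frac{2M}n\Bigr)^q\le\e^{-q}\le P^{-4}.
\]
For (ii), let $u:=\lceil N/4\rceil$, which is at least $q$ because $L\ge1$. Since
$K/u\le4\sigma\le s\sigma/q$, the set $Q$ contains $u$ or more elements of free
blocks with probability at most $\binom Ku(2M/n)^u\le\e^{-u}\le P^{-4}$. If it
contains fewer, then summing $\e^{-x}\ge1-x$ over the free blocks gives
\[
\frac1N\sum_B\e^{-|Q\cap B|/r}\ge\frac1N\Bigl(N-Ls-\frac N{4r}\Bigr)
\ge1-\frac1{2r}\ge\e^{-1/r}.
\]
This means that $\mu(Q)\le1$ and $m(Q)=0$.
\end{proof}

The central step is to show that one level takes almost $n$ adaptive queries.
Two queries that differ in many unexamined elements are mapped to distant points
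by $w_j$, where they see independent noise. Comparing two similar queries is
informative, but examines only few elements. Let
\[
t:=(15R)^2\qquad\text{and}\qquad T:=\Bigl\lceil\frac n{2rts\sigma}\Bigr\rceil\le P .
\]

\begin{lem}\label{lem:level}
Fix $j\in[L]$ and condition on levels $1,\dots,j-1$. Consider a deterministic
procedure that adaptively chooses at most $T$ small sets $Q_1,Q_2,\dots$. It
succeeds if one of them completes level $j$, and until then it is told
$g_j(Q_i)$ after choosing $Q_i$. Then it succeeds with probability at most $2/r$.
\end{lem}

\begin{proof}
We omit the index $j$. In the \emph{real experiment}, we answer $Q_i$ with the
whole array
\[
\bigl(a_{w(Q_i)+z}(I(Q_i))\bigr)_{z\in\Z^q,\ \|z\|\le R},
\]
from which the procedure can compute $g(Q_i)$. We extend the procedure
arbitrarily, so that it chooses exactly $T$ small sets for any sequence of
real-valued arrays as answers.

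With the queries we associate sets $\emptyset=E_0\subseteq E_1\subseteq\dots$ of
\emph{exposed} elements. Once $Q_i$ is chosen, start with $E=E_{i-1}$. As long
as there are $h<h'\le i$ with
\[
0<|(Q_h\mathbin\triangle Q_{h'})\setminus E|\le t,
\]
take the lexicographically first such pair and add
$Q_h\mathbin\triangle Q_{h'}$ to $E$. The result is $E_i$. Each such operation
reduces the number of distinct sets among $Q_1\setminus E,\dots,Q_i\setminus E$.
This number starts at $1$, and each further query increases it by at most one.
Hence there are at most $T-1$ operations in total, and
\begin{equation}\label{eq:exposed}
|E_T|\le t(T-1)\le\frac n{2rs\sigma}.
\end{equation}
Call $h<i$ a \emph{twin} of $i$ if $Q_h\mathbin\triangle Q_i\subseteq E_i$. If
$h<i$ is not a twin of $i$, then $Q_h\mathbin\triangle Q_i$ has more than $t$
elements outside $E_i$.

In the \emph{ideal experiment}, the blocks and $w$ are drawn as before, but all
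$T$ queries are answered by the following rule. Consider entry $z$ of the answer
to $Q_i$. If there are a twin $h$ of $i$ and $z'$ with $\|z'\|\le R$ and
$w(Q_h)+z'=w(Q_i)+z$, we copy entry $z'$ of the answer to $Q_h$, for the least
such $h$. Otherwise, we draw a fresh sample from $\mathcal D$.

This rule does not use the blocks, so the ideal queries and exposed sets are
independent of them. For a twin $h$ of $i$, the difference $w(Q_i)-w(Q_h)$
depends only on the vectors of elements of $E_i$. We may therefore postpone
drawing $w(u)$ until $u$ is exposed. Consequently, given $Q_1,\dots,Q_i$ and the
vectors on $E_i$, the vectors outside $E_i$ are independent and uniform.

Call step $i$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(a)] $E_i$ meets a block of level $j$,
\item[(b)] some $h<i$ that is not a twin of $i$ satisfies
$\|w(Q_i)-w(Q_h)\|\le2R$,
\item[(c)] $Q_i$ completes level $j$.
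\end{enumerate}
We bound the probability of a bad step in the ideal experiment. A fixed element
lies in a block of level $j$ with probability at most $2s\sigma/n$.
By~\eqref{eq:exposed}, event (a) thus occurs in some step with probability at
most $1/r$. By Lemma~\ref{lem:guess}~(i), event (c) occurs in some step with
probability at most $TP^{-4}$. For (b), condition on $Q_1,\dots,Q_i$ and the
vectors on $E_i$, and let $h<i$ not be a twin of $i$. The $q$ coordinates of
$w(Q_i)-w(Q_h)$ are independent, and each is a fixed integer plus a sum of more
than $t$ independent uniform signs. Such a sum takes any given value with
probability at most $1/\sqrt t$. Hence $\|w(Q_i)-w(Q_h)\|\le2R$ has probability
at most
\[
\Bigl(\frac{4R+1}{15R}\Bigr)^q\le3^{-q}\le P^{-4}.
\]
Summing over at most $T^2$ pairs, we find that the ideal experiment has a bad
step with probability at most $1/r+2P^{-2}$.

We now couple the two experiments step by step, using the same blocks and the
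same $w$. Suppose that all answers before step $i$ agree and that none of the
steps $1,\dots,i$ is bad. Consider entry $z$ of the answer to $Q_i$, and let
$x:=w(Q_i)+z$.

First, assume that $\|x-w(Q_h)\|\le R$ for some $h<i$. Since (b) fails, every
such $h$ is a twin of $i$. Since (a) fails, every twin satisfies
$I(Q_h)=I(Q_i)$. So the real entry $a_x(I(Q_i))$ equals the earlier entry that
the ideal experiment copies.

If there is no such $h$, then the real experiment has not accessed $a_x$ before.
This function is independent of the blocks, of $w$, of the earlier answers, and
of the functions at all other points. By Lemma~\ref{lem:mask}~(iii), we can
couple $a_x(I(Q_i))$ with the fresh ideal sample so that they differ with
probability at most $\beta$.

We have $2R+1\le201r^2\ell\lambda\le(r\ell)^6\le\e^{6\lambda}$. The probability
that the answers differ before the first bad step is thus at most
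\[
T(2R+1)^q\beta\le2P\,\e^{24\ell\lambda-40\ell\lambda}\le P^{-2}.
\]
If this does not happen and the ideal experiment has no bad step, then the
procedure fails in the real experiment, by (c). So it succeeds with probability
at most $1/r+3P^{-2}\le2/r$, where we use $P\ge n\ge r$.
\end{proof}

It remains to combine the levels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a $\rho$-approximation with at most $P$ queries. We say that a set
\emph{passes} level $j$ if it completes all of the levels $1,\dots,j$. Let
$F^\circ$ be defined like $F$, but with $m$ replaced by $0$. We run the
algorithm on $F^\circ$, cutting it off if it would exceed its worst-case number
of queries or rounds. We \emph{abort} the run as soon as a query passes level
$L$. Let $\pi$ be the probability of aborting, over both the instance and the
random bits of the algorithm.

This run depends only on the random bits and the $L$ levels, and not on the free
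blocks. By Lemma~\ref{lem:guess}~(ii), all its queries $Q$ satisfy $m(Q)=0$,
except with probability $P^{-3}$. If they do and the run is not aborted, then it
coincides with the run on $F$, and its output $S$ satisfies
\[
F(S)\le V+\frac kr+\frac Kr\le\frac{7K}{\varepsilon r}.
\]
If $\pi\le4/r$, then the expected value of the output on $F$ is at most
\[
\frac{7K}{\varepsilon r}+\Bigl(\frac4r+P^{-3}\Bigr)(V+K)
\le\frac{12}{\varepsilon r}(V+K)<\frac{V+K}\rho .
\]
By Proposition~\ref{prop:class}, this is impossible for a $\rho$-approximation.
Hence $\pi>4/r$.

To bound the number of queries, let $\tau_0:=1$, and let $\tau_j$ be the index
of the first query that passes level $j\in[L]$. Condition on the random bits and
on levels $1,\dots,j-1$. This determines $F^\circ$ on all sets that do not pass
level $j-1$, and hence it determines $\tau_{j-1}$ and all queries up to and
including this index. If $Q$ passes level $j-1$ but not level $j$, then
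$F^\circ(Q)$ can be computed from $|Q|$ and $g_j(Q)$. Therefore, among the
queries with indices $\tau_{j-1},\dots,\tau_{j-1}+T-1$, those that pass level
$j-1$ form a procedure as in Lemma~\ref{lem:level}. It follows that $j$ is fast
with probability at most $2/r$. By Lemma~\ref{lem:stages} and $\pi>4/r$, the
algorithm makes more than $LT/2$ queries. Since $t=1500^2r^4\ell^2\lambda^2$,
$s\sigma=32r^4\ell^2$ and $\lambda^2=O(r\ell)$, we have
\[
\frac{LT}2\ge\frac k{256\,r^5\ell^2}\cdot\frac n{4rts\sigma}
\ge c_0\cdot\frac{nk}{r^{15}\ell^7}
\]
for an absolute constant $c_0>0$.

To bound the number of rounds, let $\omega_0:=1$, and let $\omega_j$ be the
first round in which a query passes level $j$. The same conditioning determines
$\omega_{j-1}$ and, if it is finite, all queries of that round. By
Lemma~\ref{lem:guess}~(i), we have $\Pr[\omega_j=\omega_{j-1}<\infty]\le P^{-3}$.
If $\omega_L\le L$, this event occurs for some $j\in[L]$. So an algorithm with
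at most $L$ rounds has $\pi\le LP^{-3}\le4/r$. Hence there are at least
$L+1\ge k/(128r^5\ell^2)$ rounds.
\end{proof}

\subsection{Faster Algorithms}

We complement the lower bound with two simple algorithms. The first one trades
approximation quality for speed by adding whole groups of elements.

\begin{prop}\label{prop:groups}
Let $\gamma\in(0,1]$, $\alpha\ge\gamma$ and $b\in[k]$. There is a deterministic
$\frac{2b+\alpha}\gamma$-approximation on $\strong$ with at most $2nk/b^2$
queries and at most $k/b$ rounds.
\end{prop}

\begin{proof}
Partition $U$ into $\lceil n/b\rceil\le2n/b$ groups of size at most $b$. In each
of $\lfloor k/b\rfloor\ge k/(2b)$ rounds, add the group that increases $f$ the
most. Let $S$ be the result. We are done if $\opt\subseteq S$ or
$\alpha f(S)\ge\gamma f(\opt)$. Otherwise, note that the best group gains at
least as much as any single element, by monotonicity. By~\eqref{eq:aug}, every
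round thus gains at least $(\gamma f(\opt)-\alpha f(S))/k>0$. Summing up gives
$2b\,f(S)\ge\gamma f(\opt)-\alpha f(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For the upper bound, use Proposition~\ref{prop:groups} with
$b=\lceil\sqrt k\rceil$. For the lower bound, let $P=n^2$ and
$\rho=k^{1/15}/\log^{p+1}n$. Then $r^5=O(k^{1/3})$, so~\eqref{eq:range} holds
for large $n$. By Theorem~\ref{thm:main}, a $\rho$-approximation needs
$\Omega(n\log^{15p+8}n)$ queries.
\end{proof}

The second algorithm is the stochastic greedy algorithm of~\cite{MBKVK}. The
analysis is that of~\cite{KEDNG,MBKVK}, with the parameter $\alpha$ added.

\begin{prop}\label{prop:average}
Let $\gamma\in(0,1]$, $\alpha\ge\gamma$ and $\delta\in(0,1)$. Consider the
monotone functions that satisfy
\begin{equation}\label{eq:average}
\sum_{y\in Y}f(y\mid X)\ge\gamma f(X\cup Y)-\alpha f(X)
\qquad\text{for all }X,Y\subseteq U .
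\end{equation}
On this class, the ratio $\frac\alpha\gamma\,(1-\e^{-(1-\delta)\alpha})^{-1}$ is
attainable with at most $n\ln(1/\delta)+k$ queries.
\end{prop}

\begin{proof}
In each of $k$ steps, sample $\lceil\frac nk\ln\frac1\delta\rceil$ elements of
$U$ independently and uniformly, and add the best one. Let $S_i$ be the set
after $i$ steps. A sample meets $\opt$ with probability at least $1-\delta$, and
in this case its first element from $\opt$ is uniform in $\opt$.
By~\eqref{eq:average}, the expected gain given $S_i$ is thus at least
$\frac{1-\delta}k(\gamma f(\opt)-\alpha f(S_i))$. So
$u_i:=\frac\gamma\alpha f(\opt)-\E[f(S_i)]$ is non-increasing and satisfies
$u_{i+1}\le(1-\frac{(1-\delta)\alpha}k)u_i$. Either $u_k\le0$, or all $u_i$ are
positive and $u_k\le\e^{-(1-\delta)\alpha}\frac\gamma\alpha f(\opt)$. The claim
follows in both cases.
\end{proof}

The proof that \textsc{Multi-Sink $\alpha$-Commodity Flow} is
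$\alpha$-augmentable \cite[Theorem~2.4]{DW} passes through~\eqref{eq:average}
with $\gamma=1$. Proposition~\ref{prop:average} therefore applies to that
problem.

\section{Outlook}

Augmentability asks for just one good element in each set $Y$, which is all that
the greedy analysis needs. Our results show that this generality has a price.
For $\alpha>\gamma$, an algorithm may have to search a large part of the ground
set almost $k$ times, even if it only aims for a poor constant ratio. For
concrete objectives, it is thus worthwhile to check whether the stronger
inequality~\eqref{eq:average} holds.

The main case that we leave open is $\alpha=\gamma$ for the non-weak definition,
in particular that of $1$-augmentable functions. Theorem~\ref{thm:weak} covers
only its weak variant. Our construction uses the gap between $\alpha$ and
$\gamma$ in one place, namely to absorb the additive error in~\eqref{eq:phi},
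and we do not know whether a nearly linear number of queries suffices without
this gap.

We have not optimized the exponents in Theorem~\ref{thm:main}. Up to logarithmic
factors, and within the range~\eqref{eq:range}, the number of queries needed for
a large ratio $\rho$ lies between $nk/\rho^{15}$ and $nk/\rho^2$. It would be
interesting to find the correct power of $\rho$, and to decide whether any
logarithmic factor can be saved over the greedy algorithm for constant $\rho$.

\begin{thebibliography}{99}\small

\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak, \emph{Fast algorithms for
maximizing submodular functions}, in Proc.\ SODA, 2014.

\bibitem{BRS} E.~Balkanski, A.~Rubinstein, and Y.~Singer, \emph{An exponential
speedup in parallel running time for submodular maximization without loss in
approximation}, in Proc.\ SODA, 2019.

\bibitem{BS} E.~Balkanski and Y.~Singer, \emph{The adaptive complexity of
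maximizing a submodular function}, in Proc.\ STOC, 2018.

\bibitem{BDGH} A.~Bernstein, Y.~Disser, M.~Gro\ss, and S.~Himburg, \emph{General
bounds for incremental maximization}, Math.\ Program., 191 (2022), pp.~953--979.

\bibitem{BFS} N.~Buchbinder, M.~Feldman, and R.~Schwartz, \emph{Comparing apples
and oranges: Query tradeoff in submodular maximization}, in Proc.\ SODA, 2015.

\bibitem{DK} A.~Das and D.~Kempe, \emph{Approximate submodularity and its
applications: Subset selection, sparse approximation and dictionary selection},
J.~Mach.\ Learn.\ Res., 19 (2018).

\bibitem{DW} Y.~Disser and D.~Weckbecker, \emph{Unified greedy approximability
beyond submodular maximization}, arXiv:2011.00962.

\bibitem{HFWK} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi, \emph{Submodular
maximization beyond non-negativity: Guarantees, fast algorithms, and
applications}, in Proc.\ ICML, 2019.

\bibitem{JCZYC} Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang, and S.~Chen, \emph{Faster
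greedy algorithms and a query lower bound for knapsack-constrained monotone
submodular maximization}, arXiv:2612.21633, 2026.

\bibitem{KEDNG} R.~Khanna, E.~R.~Elenberg, A.~G.~Dimakis, S.~Negahban, and
J.~Ghosh, \emph{Scalable greedy feature selection via weak submodularity}, in
Proc.\ AISTATS, 2017.

\bibitem{Kuhnle} A.~Kuhnle, \emph{Quick streaming algorithms for maximization of
monotone submodular functions in linear time}, in Proc.\ AISTATS, 2021.

\bibitem{LFKK} W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi, \emph{Submodular
maximization in clean linear time}, in Proc.\ NeurIPS, 2022.

\bibitem{LLV} W.~Li, P.~Liu, and J.~Vondr\'ak, \emph{A polynomial lower bound on
adaptive complexity of submodular maximization}, in Proc.\ STOC, 2020.

\bibitem{McFadden} D.~McFadden, \emph{Conditional logit analysis of qualitative
choice behavior}, in Frontiers in Econometrics, Academic Press, 1974.

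\bibitem{MBKVK} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and
A.~Krause, \emph{Lazier than lazy greedy}, in Proc.\ AAAI, 2015.

\bibitem{NW} G.~L.~Nemhauser and L.~A.~Wolsey, \emph{Best algorithms for
approximating the maximum of a submodular set function}, Math.\ Oper.\ Res., 3
(1978), pp.~177--188.

\bibitem{NWF} G.~L.~Nemhauser, L.~A.~Wolsey, and M.~L.~Fisher, \emph{An analysis
of approximations for maximizing submodular set functions~I}, Math.\ Program.,
14 (1978), pp.~265--294.

\bibitem{PR} B.~Peng and A.~Rubinstein, \emph{A near linear query lower bound
for submodular maximization}, in Proc.\ ICML, 2025, pp.~48852--48871.

\bibitem{Shoup} V.~Shoup, \emph{Lower bounds for discrete logarithms and related
problems}, in Proc.\ EUROCRYPT, 1997.

\end{thebibliography}

\end{document}
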